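\documentclass[12pt]{iopart}
\eqnobysec
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\diff}{{\mathrm{d}}}

\begin{document}

\title[Control of arbitrarily many spinning particles]{Control of arbitrarily many spinning particles by one field: the sharp preparation time for equally spaced magnetic moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum time and minimum energy problems for $N$ spinning particles driven by one uniform magnetic field are studied for arbitrary $N$.

For magnetic moments $\mu_j=j\delta$ it is shown that a field of modulus at most one steers the polarised state exactly to any configuration within time $2\pi/\delta$, even if $N$ is infinite. The constant $2\pi$ is optimal as $N\to\infty$. It is not lowered by Heisenberg couplings which share the control budget, on any graph of degree $o(N)$. In a shorter time only an exponentially small fraction of the configurations can even be approached. The proof rests on a nonlinear sampling theorem for the sphere, obtained from a variational choice of the phases of the spinors.

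The same threshold is then established for approximate control, with an error smaller than any power of $1/N$, when the moments follow a smooth increasing profile starting at zero.

Finally, for uncoupled particles whose moments have minimal distance $\delta$ from each other and from zero, the worst preparation time is shown to lie between $\pi/\delta$ and $12\pi/\delta$. Arbitrary independent rotations of all the spins take time at most $24\pi/\delta$.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the cost of bringing a large number of spinning particles to individually prescribed orientations when all of them feel the same magnetic field. The field has three components while the state space has dimension $2N$, so the cost might be expected to grow with $N$. If the magnetic moments are uniformly separated it does not, and if they are equally spaced its limit can be computed exactly.

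The question arises whenever spins cannot be addressed one at a time, as in magnetic resonance or in registers of qubits with a global drive. Addressing the spins successively by selective pulses takes a time proportional to their number, and parallel schemes such as \cite{GC23} rely on some local tunability of the drive.

Delgado-T\'ellez, Ibort, Rodr\'iguez de la Pe\~na and Salmoni \cite{DIRS} formulated the minimum energy problem for one and two classical spins in the Euler-Lagrange picture, with the field and a Heisenberg coupling as controls. They integrated the extremal equations for two identical particles, observed that this system is not controllable, and pointed to chains of particles as the next case. Distinct magnetic moments restore controllability (see \cite{AD02} for the quantum statement), but the Lie algebraic criterion does not give the cost.

The exact minimal times known to us for a common field concern two spins. We refer to Ass\'emat \textit{et al} \cite{As10} and Van Damme \textit{et al} \cite{VD18} for different offsets, and to Ji \textit{et al} \cite{Ji18} for different magnetic moments, which is the model considered here. These works solve the equations of Pontryagin's Maximum Principle. For more spins the extremal equations have been written down, and solved numerically for small ensembles \cite{Bo12,VD17}. At the other extreme, a continuum of spins is approximately controllable \cite{KL05}, but not exactly controllable in finite time with controls bounded in $L^2$ \cite{BCR10}.

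Linearisation suggests an answer. Close to the polarised state the system becomes a trigonometric moment problem. For frequencies with gap $\delta$ its critical time is $2\pi/\delta$, by Ingham's theorem \cite{In36}; this is also the Nyquist condition of small-tip-angle pulse design \cite{PNM89}. For large angles, the Shinnar--Le Roux method \cite{PLNM91} and quantum signal processing \cite{LYC16,Ha19} identify pulse sequences with vector polynomials of norm one on the unit circle. The usual procedure prescribes one component and finds the other by spectral factorisation, which leaves the azimuths of the spins uncontrolled. Inverse scattering \cite{Ma09} and convex relaxation \cite{On21} have been used to design complete profiles, and interpolation at roots of unity has been implemented with auxiliary qubits \cite{Al25}. We are not aware of an earlier determination of the time needed for arbitrary configurations of many spins.

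We will show that, for moments $\mu_j=j\delta$, the prediction of the linear theory holds on the whole product of spheres. Starting from the polarised state, $N$ pulses of total duration less than $2\pi/\delta$ produce any configuration of $N$ spins exactly, and no smaller constant works for all $N$ (Theorem \ref{thm:lattice}). The idea is to use the $U(1)$ phases which are divided out in the reduction from $SU(2)^N$ to $(S^2)^N$. If they are chosen at a critical point of an explicit function on a torus, then ordinary Lagrange interpolation of the spinors has norm one on the whole circle.

The control problem is stated in Sect.~\ref{sec:model}, and the analytic tools are collected in Sect.~\ref{sec:tools}. Equally spaced moments are treated in Sect.~\ref{sec:lattice}. In Sect.~\ref{sec:coupled} it is shown that below the threshold most configurations are out of reach, even with controlled couplings on a graph of degree $o(N)$. The threshold is extended to smoothly varying moments, for approximate control, in Sect.~\ref{sec:smooth}. Arbitrary separated moments and arbitrary initial states are dealt with in Sect.~\ref{sec:general}, up to an absolute constant.

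\section{The Euler-Lagrange description of a chain of spinning particles}\label{sec:model}

Consider $N$ particles with configuration variables $U_j\in SU(2)$ and real magnetic moments $\mu_j$. Their spins $\mathbf{S}_j\in S^2$ are defined by $\mathbf{S}_j\cdot\boldsymbol{\sigma}=U_j\sigma_3U_j^\dagger$, where $\boldsymbol{\sigma}$ is the vector of Pauli matrices. Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with a coupling $\kappa_{jl}=\kappa_{lj}$ on each edge. Up to normalisation and conventions, the Lagrangian of \cite{DIRS} for such a system is
$$
\mathcal{L}=\sum_j\Big(i\,\mathrm{Tr}(\sigma_3U_j^\dagger\dot U_j)+\mu_j\,\mathbf{S}_j\cdot\mathbf{B}\Big)+\sum_{\{j,l\}\in\Gamma}\kappa_{jl}\,\mathbf{S}_j\cdot\mathbf{S}_l .
$$
Reduction by $U(1)^N$ leads to the following equations on $(S^2)^N$, which we take as the definition of the control system:
\begin{equation}\label{system}
\dot{\mathbf{S}}_j=\mu_j\,\mathbf{S}_j\wedge\mathbf{B}+\sum_{l\sim j}\kappa_{jl}\,\mathbf{S}_j\wedge\mathbf{S}_l .
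\end{equation}
The objective functional on a fixed interval $[0,T_0]$ is
\begin{equation}\label{energy}
J=\frac12\int_0^{T_0}\Big(|\mathbf{B}|^2+\sum_{\{j,l\}\in\Gamma}\kappa_{jl}^2\Big)\,\diff t .
\end{equation}

A measurable control will be called \textit{admissible} if $|\mathbf{B}|^2+\sum\kappa_{jl}^2\le1$. Let $d$ be the infimum of the times in which admissible controls join two given states. The system has no drift, so reparametrisation and the Cauchy--Schwarz inequality give $\inf J=d^2/2T_0$. The two problems are thus equivalent, and all results will be stated in terms of time and admissible controls.

The \textit{polarised state} is $\mathbf{S}_j=\mathbf{e}_3$ for all $j$. By rotational invariance the choice of the axis is irrelevant. The \textit{preparation time} $\mathcal{R}_\Gamma$ is the supremum of $d$ from the polarised state to a target $(\boldsymbol{\Sigma}_j)\in(S^2)^N$. For the uncoupled system we denote it by $\mathcal{R}$. Since the couplings may be set to zero, $\mathcal{R}_\Gamma\le\mathcal{R}$.

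For the uncoupled system we also allow $N=\infty$. Its solutions are given by the propagator
\begin{equation}\label{prop}
\partial_tU(t,\mu)=\frac{i\mu}{2}\,(\mathbf{B}(t)\cdot\boldsymbol{\sigma})\,U(t,\mu),\qquad U(0,\mu)=1 ,
\end{equation}
the matrix $\mathbf{S}_j\cdot\boldsymbol{\sigma}$ being conjugated by $U(t,\mu_j)$. Eq.~(\ref{prop}) is also the Schr\"odinger equation of a spin $1/2$, so the results on uncoupled particles apply to qubits without change.

A unit vector $u\in\mathbb{C}^2$ is called a \textit{spinor} of $\mathbf{S}=u^\dagger\boldsymbol{\sigma}u$. It is determined by $\mathbf{S}$ up to a phase, and the map $u\mapsto\mathbf{S}$ is $2$-Lipschitz. It will be convenient to add a fictitious particle with $\mu_0=0$, which never moves and has target $\boldsymbol{\Sigma}_0=\mathbf{e}_3$.

\section{Band-limited solutions for uncoupled spinning particles}\label{sec:tools}

\subsection{Dependence of the propagator on the magnetic moment}

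The facts in this subsection are standard, and we include their short proofs. Let $\mathcal{B}_T$ be the convex set of entire functions with $|f(\mu)|\le e^{T|\mathrm{Im}\,\mu|}$. By the Phragm\'en--Lindel\"of principle these are the functions of exponential type at most $T$ which are bounded by one on $\mathbb{R}$ \cite{Boas}.

\begin{lemma}\label{lem:band}
For an admissible field the entries of $U(T,\cdot)$ belong to $\mathcal{B}_{T/2}$, and those of $U(T,\cdot)(\mathbf{S}\cdot\boldsymbol{\sigma})U(T,\cdot)^{-1}$ belong to $\mathcal{B}_T$ for every $\mathbf{S}\in S^2$. The set of families $(U(T,\mu_j))_j$ produced by admissible fields is compact in the product topology, and is the intersection of the corresponding sets for $T'>T$.
\end{lemma}

\begin{proof}
The propagator is entire in $\mu$, and $\partial_t|Ux|^2\le|\mathrm{Im}\,\mu|\,|Ux|^2$ for $x\in\mathbb{C}^2$. Since $\det U=1$, we get $\|U^{-1}\|=\|U\|\le e^{T|\mathrm{Im}\,\mu|/2}$. The admissible fields form a weak-$*$ compact metrisable set. By the Arzel\`a--Ascoli theorem and the integral form of (\ref{prop}), each $U(T,\mu_j)$ is continuous on it. The last assertion follows because the field can be switched off and $\|U(T',\mu)-U(T,\mu)\|\le|\mu|(T'-T)/2$ for real $\mu$.
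\end{proof}

In particular, a target which can be approximated arbitrarily well on every finite set of particles in every time $T'>T$ is reached exactly in time $T$. Moreover, if $\mathbf{S}(\mu)$ is the state at time $T$ of a particle with moment $\mu$ starting at $\mathbf{e}_3$, then
\begin{equation}\label{flip}
f(\mu)=\frac{1-\mathbf{e}_3\cdot\mathbf{S}(\mu)}{2}
\end{equation}
belongs to $\mathcal{B}_T$, is nonnegative on $\mathbb{R}$, and vanishes at $0$.

\begin{lemma}\label{lem:jensen}
Let $F\in\mathcal{B}_T$ be nonnegative on $\mathbb{R}$, with $F(0)=1$ and $F(k\delta)=0$ for all integers $0<|k|\le\ell$. Then
$$
T\ge\frac{2\pi}{\delta}\Big(1-\frac{2+\log\ell}{2\ell}\Big).
$$
\end{lemma}

\begin{proof}
The zeros are at least double. Jensen's formula on the circle of radius $\ell\delta$ gives $4\log(\ell^\ell/\ell!)\le 2T\ell\delta/\pi$, and $\ell!\le\ell^{\ell+1/2}e^{1-\ell}$.
\end{proof}

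Controls will be constructed with the Shinnar--Le Roux factorisation \cite{PLNM91,Ha19}. A polynomial $\psi\colon\mathbb{C}\to\mathbb{C}^2$ will be called \textit{normalised} if $|\psi(z)|=1$ for $|z|=1$. A \textit{pulse} is a constant field of modulus one.

\begin{lemma}\label{lem:slr}
Let $\psi$ be a normalised polynomial of degree at most $n$, and let $\tau>0$. There is a sequence of $n$ pulses, each of duration $\tau$, such that
\begin{equation}\label{slr}
U(n\tau,\mu)\,\psi(1)=e^{-in\mu\tau/2}\,\psi(e^{i\mu\tau}),\qquad\mu\in\mathbb{R}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi=\sum_{k=0}^n\psi_kz^k$ with $n\ge1$. The coefficient of $z^n$ in $|\psi|^2$ is $\psi_0^\dagger\psi_n=0$. Hence there is an orthogonal projection $P$ of rank one with $P\psi_0=0$ and $P\psi_n=\psi_n$. Then $(z^{-1}P+1-P)\psi$ is a normalised polynomial of degree at most $n-1$, with the same value at $1$. By induction,
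$$
\psi(z)=(zP_n+1-P_n)\cdots(zP_1+1-P_1)\,\psi(1).
$$
The pulse $\mathbf{B}\cdot\boldsymbol{\sigma}=2P_k-1$ has propagator $e^{-i\mu\tau/2}(zP_k+1-P_k)$, where $z=e^{i\mu\tau}$.
\end{proof}

Thus, if $\psi(e^{i\mu_j\tau})$ is within $\varepsilon$ of a spinor of $\boldsymbol{\Sigma}_j$ for $j=0,\dots,N$, these pulses take the polarised state to the target with an error of at most $4\varepsilon$ in each spin.

\subsection{A variational choice of the phases}

We are led to an interpolation problem for normalised polynomials in which the values are prescribed only up to phases. Let $\zeta_0,\dots,\zeta_{M-1}$ be distinct points of the unit circle. For $v_0,\dots,v_{M-1}\in\mathbb{C}^2$ define the real number
\begin{equation}\label{Phi}
\Phi(v)=\sum_{j\neq l}\frac{v_j^\dagger v_l}{1-\zeta_j\bar\zeta_l}.
\end{equation}
The following lemma is the main step of the paper.

\begin{lemma}\label{lem:phase}
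Suppose that $v$ maximises $\Phi$ on the torus of all families $(e^{i\varphi_j}v_j)$. Then
\begin{equation}\label{key}
\Big|\sum_j\frac{v_j}{1-\bar\zeta_jz}\Big|^2\ \ge\ \sum_j\frac{|v_j|^2}{|1-\bar\zeta_jz|^2},\qquad|z|<1,
\end{equation}
and equality holds for all $z$ on the unit circle other than the $\zeta_j$. For the equality it is enough that $v$ be a critical point on the torus.
\end{lemma}

\begin{proof}
Put $k_j(z)=(1-\bar\zeta_jz)^{-1}$ and let $A_{jl}$ be the general term of (\ref{Phi}). The difference between the two sides of (\ref{key}) is
$$
X(z)=\sum_{j\ne l}v_j^\dagger v_l\,\overline{k_j(z)}\,k_l(z).
$$
On the circle $\overline{k_j}=-\bar\zeta_jzk_j$, and therefore $(1-\zeta_j\bar\zeta_l)\overline{k_j}k_l=k_l-k_j$. It follows that
$$
X=\sum_{j\ne l}A_{jl}(k_l-k_j)=\sum_lk_l\sum_{j\ne l}(A_{jl}-A_{lj})=-i\sum_lk_l\,\frac{\partial\Phi}{\partial\varphi_l},
$$
which vanishes at a critical point.

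Now let $|a|<1$ and $b(z)=(z-a)/(1-\bar az)$. The family $v_j'=\overline{b(\zeta_j)}\,v_j$ lies on the same torus, and
$$
1-b(\zeta_j)\overline{b(\zeta_l)}=(1-|a|^2)(1-\zeta_j\bar\zeta_l)\,\overline{k_j(a)}\,k_l(a).
$$
Hence $(1-|a|^2)X(a)=\Phi(v)-\Phi(v')\ge0$.
\end{proof}

The comparison with a Blaschke factor is borrowed from the classical theory of minimum phase filters. Choosing phases in order to enforce conditions on moduli is also the theme of the Sinkhorn normal form of unitary matrices \cite{IW15}, and phases of sampled eigenvectors are optimised for smoothness in \cite{We23}.

\section{Optimal control of chains of spinning particles}

\subsection{Exact control for equally spaced magnetic moments}\label{sec:lattice}

\begin{theorem}\label{thm:lattice}
Consider the uncoupled system with $\mu_j=j\delta$, $j=1,\dots,N$, and $\delta>0$.

(i) If $N$ is finite, every configuration is reached exactly from the polarised state by $N$ pulses, each of duration $2\pi/((N+1)\delta)$. For $N\ge2$ and $\ell=\lfloor N/2\rfloor$,
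\begin{equation}\label{sharp}
\frac{2\pi}{\delta}\Big(1-\frac{2+\log\ell}{2\ell}\Big)\ \le\ \mathcal{R}\ \le\ \frac{2\pi}{\delta}\Big(1-\frac1{N+1}\Big).
\end{equation}

(ii) If $N=\infty$, all the configurations of the infinite chain can be reached exactly from the polarised state in time $T$ if and only if $T\ge2\pi/\delta$.
\end{theorem}

\begin{proof}
Let $M=N+1$, $\tau=2\pi/(M\delta)$ and $\zeta_j=e^{i\mu_j\tau}=e^{2\pi ij/M}$ for $j=0,\dots,N$. Choose spinors $v_j$ of the $\boldsymbol{\Sigma}_j$ which maximise $\Phi$. Their Lagrange interpolant is
$$
\psi(z)=\sum_jL_j(z)v_j,\qquad L_j(z)=\frac{1-z^M}{M(1-\bar\zeta_jz)}=\frac1M\sum_{k=0}^{N}(\bar\zeta_jz)^k .
$$
It has degree at most $N$ and $\psi(\zeta_j)=v_j$. Multiplying the equality in Lemma \ref{lem:phase} by $|1-z^M|^2/M^2$ gives $|\psi|^2=\sum_j|L_j|^2$ on the circle. This sum equals one by Parseval's identity for the discrete Fourier transform. So $\psi$ is normalised, and Lemma \ref{lem:slr} provides the pulses.

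For the lower bound take the target with $\boldsymbol{\Sigma}_\ell=-\mathbf{e}_3$ and all other spins equal to $\mathbf{e}_3$. If it is reached in time $T$, then $F(\mu)=f(\mu+\ell\delta)$, with $f$ as in (\ref{flip}), satisfies the hypotheses of Lemma \ref{lem:jensen}.

For $N=\infty$, every finite part of a target is reached in time $2\pi/\delta$ by (i), so the whole target is reached by Lemma \ref{lem:band}. The converse follows by letting $\ell\to\infty$ in the lower bound.
\end{proof}

The proof contains a sampling theorem for the sphere: \textit{any $M$ points of $S^2$ are represented at the $M$-th roots of unity by a normalised polynomial of degree less than $M$}. There is no slack in it, because the $N$ axes of the pulses have exactly as many parameters as the target. Any critical point of $\Phi$ yields an exact solution, so no global optimisation is needed. In terms of (\ref{energy}), the largest minimal energy tends to $2\pi^2/(\delta^2T_0)$ as $N\to\infty$.

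The result also applies to the Bloch equations in a constant gradient, $\dot{\mathbf{S}}_j=\mathbf{S}_j\wedge(j\delta\,\mathbf{e}_3+\mathbf{u}(t))$, $j=0,\dots,N$, when $\mathbf{u}$ is unbounded and instantaneous rotations are allowed. Each factor in Lemma \ref{lem:slr} is a free precession conjugated by a rotation common to all the spins. Thus $N+1$ such rotations, separated by intervals $\tau$, produce any pattern of magnetisation from equilibrium. The lower bound holds as well, since a real $\mathbf{u}$ does not affect the estimate in Lemma \ref{lem:band}.

\subsection{Coupled particles below the threshold}\label{sec:coupled}

In this subsection and the next the moments are allowed to follow a curved profile:
\begin{equation}\label{profile}
\mu_j=Ng(j/N),\qquad g\in C^\infty[0,1],\quad g(0)=0,\quad\delta=\min g'>0 .
\end{equation}
Equally spaced moments correspond to $g(x)=\delta x$. We give $(S^2)^N$ the uniform probability measure and write $\|\mathbf{S}-\boldsymbol{\Sigma}\|^2=\sum_j|\mathbf{S}_j-\boldsymbol{\Sigma}_j|^2$.

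\begin{theorem}\label{thm:below}
Assume (\ref{profile}) and let $T<2\pi/\delta$. There is $c=c(g,T)>0$ such that, for all large $N$, the following holds for all targets $\boldsymbol{\Sigma}$ outside a set of measure at most $e^{-cN}$. For every graph $\Gamma$ of maximal degree at most $cN$ and every admissible control, the solution of (\ref{system}) starting at the polarised state satisfies
$$
\|\mathbf{S}(T)-\boldsymbol{\Sigma}\|\ge c\sqrt N .
$$
Consequently, if $\mu_j=j\delta$ and the maximal degree is $o(N)$, then $\mathcal{R}_\Gamma\to2\pi/\delta$.
\end{theorem}

\begin{proof}
We first claim that there are $\ell\in\mathbb{N}$ and $\varepsilon>0$ such that no $f\in\mathcal{B}_T$, nonnegative on $\mathbb{R}$, satisfies
\begin{equation}\label{pattern}
f(y_0)\ge1-\varepsilon,\qquad f(y_k)\le\varepsilon\quad(0<|k|\le\ell)
\end{equation}
at real points with $|y_k-y_0-k\delta|\le\varepsilon$. Otherwise take $\varepsilon=1/\ell$, translate $y_0$ to the origin and let $\ell\to\infty$. By Montel's theorem a subsequence converges to a function satisfying the hypotheses of Lemma \ref{lem:jensen} for every $\ell$. This contradicts $T<2\pi/\delta$.

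On some subinterval of $[0,1]$ we have $\delta\le g'\le\delta+\varepsilon/\ell$. Hence, for some $c_1>0$ and large $N$, there are at least $c_1N$ disjoint blocks of $2\ell+1$ consecutive particles whose moments satisfy the condition on the $y_k$. Call such a block \textit{marked} if the target of its central particle is within $\varepsilon$ of $-\mathbf{e}_3$ and the other targets are within $\varepsilon$ of $\mathbf{e}_3$. The blocks are marked independently, with a probability $p>0$ that does not depend on $N$. By Hoeffding's inequality, at least $pc_1N/2$ of them are marked outside a set of measure at most $e^{-p^2c_1N/2}$.

Let $\mathbf{S}^0$ be the solution with the same field $\mathbf{B}$ and no couplings. The function (\ref{flip}) cannot satisfy (\ref{pattern}), so each marked block contains a particle with $|\mathbf{S}^0_j(T)-\boldsymbol{\Sigma}_j|>\varepsilon$. Therefore
$$
\|\mathbf{S}^0(T)-\boldsymbol{\Sigma}\|\ge\varepsilon\sqrt{pc_1N/2}.
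$$
On the other hand, the field only rotates the differences $\mathbf{S}_j-\mathbf{S}_j^0$. If $\Delta$ is the maximal degree, then almost everywhere
$$
\frac{\diff}{\diff t}\|\mathbf{S}-\mathbf{S}^0\|\le\Big(\sum_j\Big(\sum_{l\sim j}|\kappa_{jl}|\Big)^2\Big)^{1/2}\le\sqrt{2\Delta}.
$$
Thus $\|\mathbf{S}(T)-\mathbf{S}^0(T)\|\le T\sqrt{2cN}$, and the estimate follows for small $c$. The last assertion follows from it, from $\mathcal{R}_\Gamma\le\mathcal{R}$ and from (\ref{sharp}).
\end{proof}

\subsection{Approximate control for smoothly varying magnetic moments}\label{sec:smooth}

The proof of Theorem \ref{thm:lattice} used the roots of unity. The next result shows that the threshold itself does not depend on this arithmetic structure.

\begin{theorem}\label{thm:smooth}
Assume (\ref{profile}) and let $T>2\pi/\delta$. For every $A>0$ there is $C=C(g,T,A)$ such that, for every $N$ and every target, some admissible field takes the uncoupled system from the polarised state to a state with
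$$
\max_j|\mathbf{S}_j(T)-\boldsymbol{\Sigma}_j|\le CN^{-A}.
$$
\end{theorem}

For unequally spaced points, Lemma \ref{lem:phase} will give an analytic function of norm one instead of a polynomial. After truncation the norm has to be restored without raising the degree, and the inequality (\ref{key}) is what makes this possible.

We use Carleson's corona theorem with its polynomial bound \cite[Ch.~VIII]{Ga81}. It states that if $p$ is an analytic $\mathbb{C}^2$-valued function on the disc with $\nu\le|p|\le2$, where $0<\nu<1$, then there is an analytic row vector $r$ with $rp=1$ and $\|r\|_\infty\le C_0\nu^{-C_0}$. Here $C_0\ge1$ is an absolute constant. Below, $L^2$ norms refer to the normalised measure on the circle.

\begin{lemma}\label{lem:normalise}
Let $p\colon\mathbb{C}\to\mathbb{C}^2$ be a polynomial of degree at most $n$, $n\ge2$, with $|p|\ge1/n$ on the disc and $|1-|p|^2|\le\varepsilon$ on the circle. Put $\Lambda=C_0n^{C_0}$ and suppose that $288\Lambda^2\sqrt{n+1}\,\varepsilon\le1$. Then there is a polynomial $q$ of degree at most $n$ such that $p+q$ is normalised and $\|q\|_\infty\le12\Lambda\sqrt{n+1}\,\varepsilon$.
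\end{lemma}

\begin{proof}
Consider the real linear map $Lq=2\,\mathrm{Re}(p^\dagger q)$, from vector polynomials of degree at most $n$ to real trigonometric polynomials of degree at most $n$. Its $L^2$ adjoint is $L^*\rho=2\Pi(\rho p)$, where $\Pi$ is the projection on the frequencies $0,\dots,n$. We bound $L^*$ from below. Write
$$
\rho p=\alpha+\chi+z^{n+1}\eta,
$$
where $\alpha$ has only negative frequencies, $\chi=\Pi(\rho p)$, and $\eta$ is a polynomial. Taking the determinant with $p$ gives
$$
\det(p,\alpha)+\det(p,\chi)+z^{n+1}\det(p,\eta)=0 .
$$
The first term has frequencies below $n$ and the third has frequencies above $n$. As $|p|\le2$, we obtain $\|\det(p,\eta)\|_2\le2\|\chi\|_2$.

Let $rp=1$ with $r$ analytic and $\|r\|_\infty\le\Lambda$. The function $s=r\eta$ is analytic, $\|s\|_2\le2\Lambda\|\rho\|_2$, and $\eta=sp+\det(p,\eta)\,(-r_2,r_1)^T$. Consequently
$$
(\rho-z^{n+1}s)\,p=\alpha+\xi,\qquad\|\xi\|_2\le3\Lambda\|\chi\|_2 .
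$$
Multiply by $p^\dagger$ and apply $\Pi$, which annihilates both $p^\dagger\alpha$ and $z^{n+1}s$. The result is
$$
\Pi\rho=\Pi(p^\dagger\xi)+\Pi\big[(\rho-z^{n+1}s)(1-|p|^2)\big].
$$
Since $\rho$ is real,
$$
2^{-1/2}\|\rho\|_2\le\|\Pi\rho\|_2\le6\Lambda\|\chi\|_2+3\Lambda\varepsilon\|\rho\|_2 .
$$
As $3\Lambda\varepsilon<1/5$, we get $\|\rho\|_2\le6\Lambda\|L^*\rho\|_2$. So $L$ has a right inverse $L^+$ of norm at most $6\Lambda$.

Polynomials of degree at most $n$ satisfy $\|q\|_\infty\le\sqrt{n+1}\,\|q\|_2$. Hence the map $q\mapsto L^+(1-|p|^2-|q|^2)$ sends the ball $\|q\|_2\le12\Lambda\varepsilon$ into itself, with Lipschitz constant at most $144\Lambda^2\sqrt{n+1}\,\varepsilon\le1/2$. Its fixed point satisfies $|p+q|^2=1$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:smooth}.} It suffices to consider large $N$. A quantity is called \textit{negligible} if it is $O(N^{-A})$ for every $A$, uniformly in the target.

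\textit{Step 1. Passing to the circle.} Fix $\gamma$ with $1/\delta<\gamma<T/2\pi$. Extend the derivative of $g^{-1}$ to a smooth periodic function with values in $(0,\gamma)$, choosing the period $\lambda$ and the extension so that the integral over a period is $2$. Let $G$ be its primitive with $G(0)=0$, and put
$$
h(\theta)=\pi G\Big(\frac{\lambda\theta}{2\pi}\Big),\qquad M=2N,\qquad\tau=\frac{2\pi}{\lambda N},\qquad\beta=\frac{\lambda\gamma}2 .
$$
Then $h$ defines a smooth diffeomorphism of $\mathbb{R}/2\pi\mathbb{Z}$ which does not depend on $N$, and $\max h'<\beta$. The points $\theta_j=h^{-1}(2\pi j/M)$, $0\le j<M$, satisfy $\theta_j=\mu_j\tau$ for $j\le N$. Put $\zeta_j=e^{i\theta_j}$ and choose arbitrary targets for $j>N$.

For $n=\lfloor\beta M\rfloor$ we have $n\tau\le2\pi\gamma<T$. By Lemma \ref{lem:slr} it is enough to find a normalised polynomial of degree at most $n$ whose value at each $\zeta_j$ differs negligibly from a spinor of $\boldsymbol{\Sigma}_j$.

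\textit{Step 2. A substitute for $z^M$.} Following Clark \cite{Cl72}, we attach a Blaschke product to the points $\zeta_j$ and the weights $m_j=1/(Mh'(\theta_j))$:
$$
H(z)=\sum_jm_j\frac{1+\bar\zeta_jz}{1-\bar\zeta_jz},\qquad\Theta=\frac{H-1}{H+1}.
$$
The rational function $H$ has positive real part in the disc and is imaginary on the circle. So $\Theta$ is a finite Blaschke product with $\Theta(\zeta_j)=1$, and computing $\mathrm{Re}\,H$ gives
\begin{equation}\label{clark}
|1-\Theta(z)|^2\sum_j\frac{m_j}{|1-\bar\zeta_jz|^2}=\frac{1-|\Theta(z)|^2}{1-|z|^2}.
\end{equation}
On the circle the right-hand side becomes $|\Theta'|$. In the disc it is at least $(1-|\Theta(0)|)/(1+|\Theta(0)|)$, by the Schwarz--Pick lemma. This is bounded below independently of $M$, because $H(0)=\sum m_j$ lies between $1/\max h'$ and $1/\min h'$.

We claim that on the circle $\Theta$ differs negligibly from $E=e^{iMh}$, together with each of its derivatives. The function
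$$
K(\theta,s)=\frac1{h'(s)}\cot\frac{\theta-s}2-\cot\frac{h(\theta)-h(s)}2
$$
is smooth on the two-dimensional torus, since the poles cancel. Moreover $\int K(\theta,s)h'(s)\,\diff s=0$, since the principal value of each term vanishes. The mean $\omega(\theta)=M^{-1}\sum_jK(\theta,\theta_j)$ is the trapezoidal rule for this smooth periodic integral in the variable $h(s)$. Hence $\omega$ and each of its derivatives are negligible. From the identity $M^{-1}\sum_j\cot(x-\pi j/M)=\cot Mx$ we obtain
$$
H(e^{i\theta})=i\sum_jm_j\cot\frac{\theta-\theta_j}2=\frac{1+E}{1-E}+i\omega .
$$
Therefore $\Theta-E=i\omega(1-E)^2/(2+i\omega(1-E))$, which proves the claim.

In particular $|\Theta'|/M=-i\bar\Theta\,\partial_\theta\Theta/M$ converges to $h'>0$ in every $C^k$ norm. Let $Q$ be the outer function with $|Q|^2=|\Theta'|/M$ on the circle and $Q(0)>0$. Harmonic conjugation is bounded on Sobolev spaces, so $Q$ and $1/Q$ are bounded in every $C^k$ norm, uniformly in $M$.

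\textit{Step 3. The interpolant.} Take $v_j=\sqrt{m_j}\,u_j$, where the spinors $u_j$ of the $\boldsymbol{\Sigma}_j$ are chosen to maximise $\Phi(v)$. Define
$$
F(z)=\frac{1-\Theta(z)}{\sqrt M}\sum_j\frac{v_j}{1-\bar\zeta_jz},\qquad\psi=\frac FQ .
$$
These functions are analytic in the disc and smooth up to the boundary. By Lemma \ref{lem:phase} and (\ref{clark}), we have $|\psi|=1$ on the circle and $|\psi|\ge c_2M^{-1/2}$ in the disc, with $c_2>0$ depending only on $h$. The unit vector $\psi(\zeta_j)$ is a multiple of $u_j$, so it is a spinor of $\boldsymbol{\Sigma}_j$.

\textit{Step 4. Truncation.} The rational function $F/\Theta$ has no poles in $|z|\ge1$ and vanishes at infinity. On the circle it therefore has only negative frequencies, and its modulus $|Q|$ is uniformly bounded. Since $\psi=(\Theta/Q)(F/\Theta)$, the Fourier coefficients satisfy
$$
|\widehat\psi(k)|\le C\Big(\sum_{k'>k}\big|\widehat{(\Theta/Q)}(k')\big|^2\Big)^{1/2}.
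$$
For $k>\beta M$ the derivative of the phase $Mh(\theta)-k\theta$ has modulus at least $k(1-\max h'/\beta)$, and its higher derivatives are $O(k)$. Repeated integration by parts shows that the $k$-th coefficient of $E/Q$ is $O(k^{-A})$ for every $A$, uniformly in $M$. The same holds for $(\Theta-E)/Q$ by Step 2, and hence for $\psi$.

It follows that the Taylor polynomial $p$ of $\psi$ of degree $n$ differs negligibly from $\psi$ on the closed disc. For large $N$ we thus have $|p|\ge1/n$ on the disc, while $1-|p|^2$ is negligible on the circle. Lemma \ref{lem:normalise} gives the required normalised polynomial. \hfill$\square$

\subsection{Arbitrary magnetic moments and independent rotations}\label{sec:general}

We finally consider uncoupled particles with any finite or countable family of moments, and set
$$
\delta=\inf\{|\mu_j-\mu_l|: j\ne l,\ j,l\ge0\}.
$$
Let $\mathcal{G}$ be the least time in which every family $(V_j)\in SU(2)^N$ can be realised as $(U(T,\mu_j))$. Any two states can be joined within this time. We compare $\mathcal{R}$ and $\mathcal{G}$ with a quantity from linear interpolation theory. Let $W$ be the infimum of those $T$ for which all complex data $|w_j|\le1$, $j\ge0$, are of the form $w_j=f(\mu_j)$ with $f\in\mathcal{B}_T$.

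\begin{theorem}\label{thm:general}
For the uncoupled system with $N\le\infty$ and $\delta>0$,
\begin{equation}\label{compare}
W\le\mathcal{R}\le2W\le\mathcal{G}\le\mathcal{R}+2W ,
\end{equation}
and
$$
\frac\pi\delta\le\mathcal{R}\le\frac{12\pi}\delta,\qquad\mathcal{G}\le\frac{24\pi}\delta .
$$
If $\delta=0$ then $\mathcal{R}=\infty$. In particular, a countable family of spins is globally exactly controllable in some fixed finite time if and only if $\delta>0$.
\end{theorem}

\begin{proof}
\textit{Lower bounds.} The angle between $\mathbf{S}_j$ and $\mathbf{S}_l$ changes at a rate of at most $|\mu_j-\mu_l|$, also when $l=0$. Taking opposite targets gives $\mathcal{R}\ge\pi/\delta$.

Given data $w_j$, choose unit vectors $\boldsymbol{\Sigma}_j$, $j\ge0$, such that $w_j$ is the lower left entry of $\boldsymbol{\Sigma}_j\cdot\boldsymbol{\sigma}$. Steering the state polarised along $\boldsymbol{\Sigma}_0$ to this target shows that $W\le\mathcal{R}$, by Lemma \ref{lem:band}. Similarly, choose $V_j\in SU(2)$ with upper left entry $w_j$ and realise the family $V_jV_0^{-1}$. The corresponding entry of $U(T,\mu)V_0$ shows that $2W\le\mathcal{G}$.

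\textit{Upper bounds in terms of $W$.} By Lemma \ref{lem:band} it is enough to treat finitely many particles, with an arbitrarily small error, in time $2T$ for an arbitrary $T>W$. Fix $W<T'<T$, and let $\phi(x)=(\sin\pi x/\pi x)^2$. For $\tau=T/n$ and $f\in\mathcal{B}_{T'}$ consider Levitan's periodisation
$$
f_\tau(\mu)=\sum_{k\in\mathbb{Z}}f\Big(\mu+\frac{2\pi k}\tau\Big)\,\phi\Big(\frac{\mu\tau}{2\pi}+k\Big).
$$
When $T'+\tau\le T$, Poisson summation shows that $f_\tau$ is a Laurent polynomial of degree at most $n$ in $z=e^{i\mu\tau}$. Since $\sum_k\phi(x+k)=1$, on $\mathbb{R}$ we have $|f_\tau|\le1$ and $|f_\tau(\mu)-f(\mu)|\le2(1-\phi(\mu\tau/2\pi))$.

Write spinors of the targets as $(\cos\vartheta_j,\,e^{i\chi_j}\sin\vartheta_j)$, with $0\le\vartheta_j\le\pi/2$ and $\vartheta_0=0$. Let $\varepsilon>0$. For large $n$, and $\zeta_j=e^{i\mu_j\tau}$, there are Laurent polynomials $a_\alpha$ of degree at most $n$, depending continuously on $\alpha\in(\mathbb{R}/2\pi\mathbb{Z})^{N+1}$, with
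$$
\max_{|z|=1}|a_\alpha(z)|<1,\qquad|a_\alpha(\zeta_j)-e^{i\alpha_j}\cos\vartheta_j|\le\varepsilon .
$$
To obtain them, interpolate in $\mathcal{B}_{T'}$ for $\alpha$ in a fine finite net and combine the interpolants by a partition of unity. Then periodise and multiply by a constant slightly less than one.

By the Fej\'er--Riesz theorem, $1-|a_\alpha|^2=|b_\alpha|^2$ on the circle, where $b_\alpha$ is a polynomial of degree at most $2n$ without zeros in the closed disc and $b_\alpha(0)>0$. The function $\log b_\alpha$ is the Herglotz integral of $\frac12\log(1-|a_\alpha|^2)$, so its values at the $\zeta_j$ depend continuously on $\alpha$. The map of the torus to itself
$$
\alpha\longmapsto\big(\alpha_j+n\mu_j\tau-\mathrm{Im}\log b_\alpha(\zeta_j)\big)_j
$$
is therefore homotopic to the identity, and hence surjective. Choose $\alpha$ with image $(-\chi_j)_j$. The polynomial $\psi=(z^na_\alpha,b_\alpha)$ is normalised and has degree at most $2n$, and $\psi(\zeta_j)$ is within $\varepsilon+\sqrt{2\varepsilon}$ of a spinor of $\boldsymbol{\Sigma}_j$. Lemma \ref{lem:slr} gives a control of duration $2n\tau=2T$. Thus $\mathcal{R}\le2W$.

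Next choose $a$ in the same way with $a(1)$ close to $1$ and $a(\zeta_j)$ close to prescribed numbers $e^{i\varphi_j}$. Then $b$ is small at all these points. By (\ref{slr}) the first column of $U(2T,\mu_j)$ is close to $(e^{i\varphi_j},0)$. So every family of diagonal matrices in $SU(2)$ is realised in time $2W$, also for $N=\infty$. For arbitrary $(V_j)$ there is a family $(Y_j)$, realised in time $\mathcal{R}$, with $Y_j\sigma_3Y_j^\dagger=V_j\sigma_3V_j^\dagger$. The matrices $Y_j^{-1}V_j$ are diagonal. Applying them first and the $Y_j$ afterwards gives $\mathcal{G}\le\mathcal{R}+2W$.

\textit{The bound $W\le6\pi/\delta$.} By scaling and Montel's theorem we may take $\delta=1$ and $N$ finite. The matrix $(\phi(\mu_j-\mu_l))$ has unit diagonal, and its off-diagonal row sums are at most $2\pi^{-2}\sum_{k\ge1}k^{-2}=1/3$. So any data $|y_j|\le1$ are interpolated by a function $F(\mu)=\sum_jc_j\phi(\mu-\mu_j)$ with $|c_j|\le3/2$.

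We claim that $\sum_j\phi(\mu-\mu_j)\le4/3$ for real $\mu$. Let $t/\pi$ be the distance from $\mu$ to the nearest $\mu_j$. If $t>\pi/2$ the sum is at most $2\pi^{-2}\sum_{k\ge0}(k+\frac12)^{-2}=1$. Otherwise it is at most
$$
\frac{\sin^2t}{t^2}+\sum_{k\ne0}\frac1{(t+\pi k)^2}=1+\cos^2t\,\Big(\frac1{\sin^2t}-\frac1{t^2}\Big)\le1+\frac{(t\cot t)^2}3\le\frac43 ,
$$
where we used $t^2-\sin^2t\le t^4/3$.

Thus $F$ has type at most $2\pi$ and $|F|\le2$ on $\mathbb{R}$. The cubic $x(3-x^2)/2$, familiar from amplitude amplification, maps $[0,2]$ into $[-1,1]$ and $[0,1]$ onto itself. Hence
$$
f(\mu)=\frac12F(\mu)\Big(3-F(\mu)\overline{F(\bar\mu)}\Big)
$$
belongs to $\mathcal{B}_{6\pi}$, and a suitable choice of the $y_j$ gives it any prescribed values $|w_j|\le1$. The numerical bounds now follow from (\ref{compare}).
\end{proof}

\section{Conclusions}

The cost of steering a chain of spinning particles with one magnetic field is governed by the separation of their magnetic moments and not by their number. For $\mu_j=j\delta$ the transition is sharp. Every configuration is prepared exactly from the polarised state in time $2\pi/\delta$, while in any fixed shorter time all but an exponentially small fraction stay at a positive mean square distance. Controlled Heisenberg couplings on a graph of degree $o(N)$, charged as in (\ref{energy}), do not move the threshold.

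The Euler-Lagrange picture has a concrete role in the solution. The phases lost in the reduction to $(S^2)^N$ are the variables of the function $\Phi$, and each of its critical points gives an exact control. These controls are asymptotically optimal for the worst target and for most targets. We do not claim that they minimise the cost for each individual target.

Some constants remain undetermined. For the infinite chain $\mu_j=j\delta$, passing through the polarised state shows that the time needed to join any two states lies between $2\pi/\delta$ and $4\pi/\delta$, and (\ref{compare}) gives $\mathcal{G}\le6\pi/\delta$. We do not know the exact values. For curved profiles we have proved approximate control above $2\pi/\delta$, and exact control only with the larger constant of Theorem \ref{thm:general}. Whether exact control is possible down to the threshold in that case is left open.

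\end{document}
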